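# A SHORT CONVERGENCE PROOF FOR REPRESENTATION-FOCUSED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Roulet, Jones and Harchaoui for training a network whose last layer is minimized out on every mini-batch. The proof subtracts the normal equations of the full dataset from those of the mini-batch, after which a single sampling estimate controls the gradient error. The resulting bound has explicit constants, is free of the dimensions, and does not grow with the size of the dataset.

***Index Terms*—** variable elimination, ridge regression, biased stochastic gradients.

## 1. INTRODUCTION

Under a squared loss, fitting the last layer of a network is a ridge regression. Roulet, Jones and Harchaoui [1] solve this regression on each mini-batch and take a gradient step in the remaining parameters. The same samples determine the classifier and the gradient, so the step is biased. Their main result [1, Theorem 2.1] shows that the method still approaches stationarity, up to a remainder that vanishes for full batches.

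The difficulty is to bound the gradient error. The argument in [1], which is the only earlier proof we know of, starts from the closed form of the classifier. It uses singular value decompositions and a resolvent identity to reduce the error to the deviations of six empirical moments. Two of these are third-order tensors, measured in a norm of nuclear type. The six deviations are then estimated in turn.

We work with residuals instead. One inner product with the normal equations controls the change in both the classifier and its predictions. The only random quantity left is the empirical covariance of a fixed family with the full-data residual. No tensor norm, spectral decomposition or estimate of a matrix inverse is needed.

**Related work.** The algorithm goes back to [2] and is a mini-batch form of variable projection [3]. Newman et al. [4] show that stochastic gradients are unbiased when the last layer is fitted to the whole distribution. Galashov et al. [5] propose a proximal mini-batch variant and analyze closed-form last layers in the neural tangent kernel regime.

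Our proof adapts three known ideas. Comparing two ridge estimators through the residual of the reference estimator is a standard device in learning theory; see Smale and Zhou [6] and Hsu, Kakade and Zhang [7]. The variance of a mean sampled without replacement is classical [8] and is also used in [1]; we recall a folklore derivation. The final descent step is the usual one for biased gradients, as in Ajalloeian and Stich [9, Lemma 2]. Our contribution is to carry the residual comparison through to the gradient of the reduced objective, with an unpenalized offset (Lemma A.1). Every ingredient is proved below.

**Problem.** The data are $(x_i,y_i)_{i=1}^n$, with $n\ge2$ and labels $y_i\in\mathbb R^K$ satisfying $\|y_i\|\le1$. This includes the one-hot labels of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. As in [1], the representation $\phi(x_i,\cdot):\mathbb R^p\to\mathbb R^d$ is differentiable and satisfies, for all $i$ and $\theta$,

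$$
\|\phi(x_i,\theta)\|\le r,\qquad \|\nabla_\theta\phi(x_i,\theta)\|_{\rm op}\le\ell .
$$

Given $\lambda>0$, $\mu\ge0$ and a nonempty set $S\subseteq[n]=\{1,\dots,n\}$, define

$$
f_S(\theta)=\min_{W,b}\ \frac1{2|S|}\sum_{i\in S}\|W^\top\phi(x_i,\theta)+b-y_i\|^2+\frac\lambda2\|W\|^2+\frac\mu2\|\theta\|^2 . \tag{1}
$$

The reduced objective is $f=f_{[n]}$, and $f^*=\inf f\ge0$. The algorithm is

$$
\theta_{t+1}=\theta_t-\tau\nabla f_{S_t}(\theta_t), \tag{2}
$$

where $S_0,S_1,\dots$ are independent and uniform among the subsets of $[n]$ of size $m$. We write $q_m=(n-m)/((n-1)m)$, which is at most $1/m$.

## 2. LEAST-SQUARES RESIDUALS

Fix $\theta$, and set $z_i=\phi(x_i,\theta)\in\mathbb R^d$ and $G_i=\nabla_\theta\phi(x_i,\theta)\in\mathbb R^{p\times d}$. We write $\mathrm E_S[a]=|S|^{-1}\sum_{i\in S}a_i$ for averages over samples, and reserve $\mathbb E$ for expectations over random mini-batches.

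**Optimality conditions.** The objective in (1) is a quadratic in $(W,b)$ with positive definite Hessian. Its minimizer $(W_S,b_S)$ therefore solves an invertible linear system and is differentiable in $\theta$. Denote the residuals by

$$
e_{S,i}=W_S^\top z_i+b_S-y_i .
$$

For $S=[n]$ we drop the subscript and write $W,b,e_i$. The normal equations are

$$
\mathrm E_S[e_S]=0,\qquad \mathrm E_S[z\,e_S^\top]=-\lambda W_S . \tag{3}
$$

Since the derivatives in $(W,b)$ vanish at the minimizer, the chain rule gives

$$
\nabla f_S(\theta)=\mathrm E_S[G\,W_S\,e_S]+\mu\theta . \tag{4}
$$

Comparing the minimizer with $(0,0)$ gives $\mathrm E_S\|e_S\|^2+\lambda\|W_S\|^2\le1$. Hence, for every $S$,

$$
\mathrm E_S\|e_S\|^2\le1,\qquad \|W\|\le1/\sqrt\lambda,\qquad \|W\|\le r/\lambda , \tag{5}
$$

where the third bound follows from the first and (3), both taken at $S=[n]$.

**Gradient error.** From (3)–(5) we show in Appendix A that a uniform mini-batch of size $m$ satisfies

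$$
\mathbb E\|\nabla f_S(\theta)-\nabla f(\theta)\|^2\le\frac{25\,q_m\ell^2r^2}{\lambda^2}. \tag{6}
$$

**Convergence guarantee.** Summing the progress of the steps (2) then gives the theorem.

**Theorem 2.1.** *Suppose that $f$ is $L$-smooth and $0<\tau\le1/L$. For every $1\le m\le n$ and $k\ge1$, the iterates* (2) *satisfy*

$$
\min_{0\le t<k}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\,(f(\theta_0)-f^*)}{\tau k}+\frac{25\,q_m\ell^2r^2}{\lambda^2}.
$$

## 3. THE REMAINDER TERM

**Recovering the original statement.** The theorem in [1] assumes $\tau\le1/(2L)$, has an unspecified universal constant in place of $2$, and has the remainder $O(q_mn^2\ell^2r^6/\lambda^4)$. This notation abbreviates the bound of [1, Lemma A.2], a dimension-dependent multiple of a sum of seven nonnegative terms. The first of those terms is $q_m\ell^2r^2/\lambda^2$. Theorem 2.1 shows that this term alone suffices, so it implies the result of [1] for all values of the parameters.

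One can also compare directly with the displayed monomial:

$$
\frac{25\,q_m\ell^2r^2}{\lambda^2}=25\Big(\frac{\lambda}{nr^2}\Big)^2\cdot\frac{q_mn^2\ell^2r^6}{\lambda^4}. \tag{7}
$$

The implied constant is thus at most $25$ as soon as $n\ge\lambda/r^2$, and it tends to zero as $n$ grows or $\lambda$ decreases.

**Large penalties.** The prefactor in (7) is large when $\lambda\gg nr^2$. The next statement shows that no proof can avoid this.

**Proposition 3.1.** *Let $n$ be even, $\ell,r>0$ and $\lambda\ge r^2$. There is an instance with one-hot labels, smooth $f$ and $m=1$ in which, for every step size and every $t$,*

$$
\|\nabla f(\theta_t)\|^2\ge\frac{q_m\ell^2r^2}{81\,\lambda^2}.
$$

Letting $k\to\infty$, we see that for $\lambda\ge r^2$ any prefactor of $q_mn^2\ell^2r^6/\lambda^4$ valid for all batch sizes is at least $(\lambda/(nr^2))^2/81$. This matches (7) up to a numerical factor. The proposition plays no part in the proof of Theorem 2.1.

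## 4. CONCLUSION

The guarantee of [1] follows from the normal equations, the variance of a sample mean, and the descent inequality. Arguing with residuals also removes the dimensions and the factor $n^2$ from the remainder. The same comparison of optimality conditions may be useful for the quadratic approximations that [1] employs with other losses.

## A. PROOFS

Let $\tilde e_i=e_i-\mathrm E_S[e]$ be the full-data residual, recentered on the mini-batch. Define two sampling errors of the same form,

$$
\xi=\mathrm E_S[z\,\tilde e^\top]-\mathrm E_{[n]}[z\,e^\top],\qquad
\zeta=\mathrm E_S[GW\tilde e]-\mathrm E_{[n]}[GWe].
$$

**Lemma A.1.** *For every $\theta$ and every nonempty $S\subseteq[n]$,*

$$
\|\nabla f_S(\theta)-\nabla f(\theta)\|\le\frac{3\ell}{2\lambda}\|\xi\|+\|\zeta\| .
$$

*Proof.* Put $\Delta=W_S-W$ and $u_i=\Delta^\top(z_i-\mathrm E_S[z])$. Subtracting the mean over $S$ from the identity $e_{S,i}=e_i+\Delta^\top z_i+b_S-b$, and using $\mathrm E_S[e_S]=0$, gives

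$$
e_{S,i}=\tilde e_i+u_i .
$$

The difference of the normal equations (3) for $S$ and for $[n]$ therefore reads $\lambda\Delta+\mathrm E_S[z\,u^\top]=-\xi$. Take the inner product with $\Delta$. Since $\mathrm E_S[u]=0$, we have $\mathrm E_S\langle\Delta^\top z,u\rangle=\mathrm E_S\|u\|^2$, and so

$$
\lambda\|\Delta\|^2+\mathrm E_S\|u\|^2=-\langle\Delta,\xi\rangle\le\|\Delta\|\,\|\xi\|\le\lambda\|\Delta\|^2+\frac{\|\xi\|^2}{4\lambda}.
$$

The first inequality gives $\|\Delta\|\le\|\xi\|/\lambda$. The two ends of the chain give $\mathrm E_S\|u\|^2\le\|\xi\|^2/(4\lambda)$.

Now substitute $W_Se_S=\Delta e_S+Wu+W\tilde e$ in (4):

$$
\nabla f_S(\theta)-\nabla f(\theta)=\mathrm E_S[G\Delta e_S]+\mathrm E_S[GWu]+\zeta .
$$

By Cauchy–Schwarz and (5), the first term has norm at most $\ell\|\Delta\|\le\ell\|\xi\|/\lambda$. The second has norm at most $\ell\lambda^{-1/2}(\mathrm E_S\|u\|^2)^{1/2}\le\ell\|\xi\|/(2\lambda)$. □

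From now on $S$ is uniform of size $m$, and we use the norm $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma A.2.** *Let $A_1,\dots,A_n$ be linear maps from $\mathbb R^K$ to a Euclidean space, not depending on $S$, with $\|A_i\|_{\rm op}\le\alpha$. Then*

$$
\big\|\mathrm E_S[A\tilde e]-\mathrm E_{[n]}[Ae]\big\|_{\rm rms}\le2\alpha\sqrt{q_m}.
$$

*Proof.* Any fixed vectors $a_1,\dots,a_n$ satisfy

$$
\mathbb E\big\|\mathrm E_S[a]-\mathrm E_{[n]}[a]\big\|^2\le q_m\,\mathrm E_{[n]}\|a\|^2 . \tag{8}
$$

Indeed, centering the $a_i$ preserves the left side and cannot increase the right side, so assume $\sum_ia_i=0$. Let $\pi$ be a uniform permutation of $[n]$, and set $v=\mathrm E_{[n]}\|a\|^2$ and $\gamma=\mathbb E\langle a_{\pi(1)},a_{\pi(2)}\rangle$. By symmetry, the left side of (8) equals $(v+(m-1)\gamma)/m$. It vanishes for $m=n$, so $\gamma=-v/(n-1)$. Its value for general $m$ is then $q_mv$.

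Next, write

$$
\mathrm E_S[A\tilde e]-\mathrm E_{[n]}[Ae]=\big(\mathrm E_S[Ae]-\mathrm E_{[n]}[Ae]\big)-\mathrm E_S[A]\,\mathrm E_S[e].
$$

We have $\mathrm E_{[n]}[e]=0$, $\mathrm E_{[n]}\|e\|^2\le1$ and $\|\mathrm E_S[A]\|_{\rm op}\le\alpha$. Applying (8) to $a_i=A_ie_i$ and to $a_i=e_i$ bounds the rms norm of each of the two terms by $\alpha\sqrt{q_m}$. □

*Proof of* (6) *and Theorem 2.1.* Lemma A.2 applies to $\xi$ with the maps $w\mapsto z_iw^\top$ and $\alpha=r$. By (5), it applies to $\zeta$ with the maps $G_iW$ and $\alpha=\ell r/\lambda$. Lemma A.1 then gives

$$
\|\nabla f_S(\theta)-\nabla f(\theta)\|_{\rm rms}\le\frac{3\ell}{2\lambda}\cdot2r\sqrt{q_m}+\frac{2\ell r}{\lambda}\sqrt{q_m}=\frac{5\ell r}{\lambda}\sqrt{q_m},
$$

which is (6).

Let $g_t=\nabla f_{S_t}(\theta_t)$. Smoothness and $L\tau\le1$ imply

$$
\begin{aligned}
f(\theta_{t+1})-f(\theta_t)&\le-\tau\langle\nabla f(\theta_t),g_t\rangle+\frac\tau2\|g_t\|^2\\
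&=-\frac\tau2\|\nabla f(\theta_t)\|^2+\frac\tau2\|g_t-\nabla f(\theta_t)\|^2 .
\end{aligned}
$$

Since $S_t$ is independent of $\theta_t$, the bound (6) applies conditionally on $\theta_t$. Taking expectations, summing over $t<k$ and using $f(\theta_k)\ge f^*$, we obtain

$$
\frac1k\sum_{t=0}^{k-1}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\,(f(\theta_0)-f^*)}{\tau k}+\frac{25\,q_m\ell^2r^2}{\lambda^2}.
$$

The minimum over $t$ is at most this average. □

*Proof of Proposition 3.1.* Take $d=p=1$, $\mu=0$ and two classes of size $n/2$. Let $\phi(x_i,\theta)=\pm s(\theta)$ according to the class of $x_i$, where $s(\theta)=r\sin(\ell\theta/r)$. The features have mean zero, and the centered labels are $\pm\bar y$ with $\bar y=(1/2,-1/2)^\top$. Hence

$$
f(\theta)=\min_{w\in\mathbb R^2}\ \frac12\|s(\theta)w-\bar y\|^2+\frac\lambda2\|w\|^2=\frac{\lambda}{4(\lambda+s(\theta)^2)} .
$$

This function is periodic and infinitely differentiable, so it is $L$-smooth for some $L$. For $m=1$ we have $q_m=1$, and the offset alone fits the sampled label. Thus $f_S\equiv0$ and $\theta_t=\theta_0$ for all $t$. Choosing $\theta_0=\pi r/(4\ell)$ gives

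$$
|f'(\theta_t)|=\frac{\lambda\ell r}{(2\lambda+r^2)^2}\ge\frac{\ell r}{9\lambda},
$$

because $r^2\le\lambda$. □
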